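# Beating Direct Summation in Sparse Fourier Computations

Claude

*Autonomous unpublished manuscript*

## Las Vegas Products from Fixed Test Points, and Kloosterman Sums

**Abstract** Monte Carlo algorithms multiply sparse trigonometric polynomials in time nearly linear in $t$, the number of terms in the input and output. When terms may cancel, the known methods that never err take quadratic time in the worst case. We give a Las Vegas algorithm with expected runtime $t^{2-\delta}\cdot 2^{O((\log\log N)^2)}$, where $N$ is the degree, for products and for every other fixed polynomial expression. It needs two assumptions. The coefficients must be integers of magnitude polynomial in the input sparsity. The algorithm must also be given fixed lists of test points, which depend on neither $N$ nor the polynomials. Random lists work for all inputs at once, except with exponentially small probability, but we do not construct such lists explicitly.

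We also give a deterministic classical algorithm, with no auxiliary data, which computes a Kloosterman sum modulo a prime $p$ to within any fixed negative power of $p$ in time $O(p^{1-\delta})$. In both results $\delta>0$ is a very small constant that depends on the fixed parameters.

**Keywords** Sparse Convolution · Las Vegas Algorithms · Unequally Spaced Fourier Transforms · Kloosterman Sums

## 1 Introduction

A sparse spectral method [10] repeatedly multiplies trigonometric polynomials with few terms and extracts a sparse representation of the result. Its subroutines are called many times, so one would like them never to fail. With this motivation, Segal and Iwen [21] turned a Monte Carlo sparse Fourier transform into a Las Vegas one. They check its output on a set of sample points which is drawn once and is then, with high probability, valid for all compressible signals.

Their check evaluates a $k$-term polynomial at about $k$ unstructured points. It takes quadratic time and dominates the computation. They close by asking whether it can be done faster, and observe that unequally spaced FFTs [11] do not apply.

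This paper studies the same quadratic cost in the multiplication step itself. Let $t$ count the terms of two sparse polynomials and of their product. If the coefficients are nonnegative, nearly linear time is achieved by Las Vegas algorithms [9] and by deterministic ones [5]. For signed coefficients, the nearly linear algorithms are Monte Carlo [19,13,16,18]. The difficulty is cancellation, as in

$$\Big(\sum_{j<k}z^j\Big)\cdot\Big((z-1)\sum_{j<k}z^{kj}\Big)=z^{k^2}-1 .$$

Here $t=O(k)$, although more than $k^2$ exponents could have occurred (see also [3]). We know of no earlier error-free method that even verifies a proposed signed product in time $t^{2-\delta}$.

Fixing random test points in advance, as in [1,14,21], does not by itself give such a method. There are exponentially many inputs, so the union bound asks for at least $t$ points, and each evaluation costs $t$. Moreover, when the degree is unrestricted, such evaluations cannot be done in truly subquadratic time under the Orthogonal Vectors Hypothesis [6].

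Our main results, Theorems 5 and 6, get past both obstacles. They apply to polynomially bounded integer coefficients and, like [21], assume a good fixed choice of test points. Theorem 5 tests any fixed polynomial identity among $t$-term polynomials of degree $N$ deterministically, in time $t^{2-\delta}2^{O((\log\log N)^2)}$. Theorem 6 evaluates any fixed polynomial expression without error in the same expected time. The proof first reduces all frequencies modulo a small explicit family of polynomially bounded integers. It then uses a subquadratic evaluation routine for polynomial bandwidth. That routine also answers the question of [21] when the bandwidth and the inverse precision are polynomial in $k$.

The same routine gives a result that needs no test points. The Kloosterman sum

$$K(a,b;p)=\sum_{x\in\mathbb F_p^\times}e^{2\pi \mathrm i(ax+bx^{-1})/p}$$

has $p-1$ terms, and computing it efficiently is an open problem recorded by Shparlinski [22, Problem 3.45]. Bruin [7] gave a quantum algorithm which approximates $K/\sqrt p$ to fixed precision in time about $\sqrt p$. We know of no earlier classical power saving for a single sum to a prime modulus. Theorem 4 gives one, at any fixed inverse polynomial precision.

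Several ideas are borrowed. Interpolating a function of an inner product on its typical range comes from Alman and Williams [2], who used it to show that Walsh–Hadamard matrices are not rigid. Dvir and Liu [12] proved non-rigidity of Fourier matrices with different parameters. Our frequency reduction adapts the condenser of Ta-Shma, Umans and Zuckerman [23], which builds on [24,20]. Testing an algebraic number through random conjugates goes back to [8,4].

Section 2 fixes notation and recalls earlier results. Section 3 develops the evaluation routine and applies it to Kloosterman sums. Section 4 proves the results on products, and Section 5 lists what remains open.

## 2 Preliminaries

We write $e(x)=e^{2\pi\mathrm ix}$, and all logarithms have base two. Runtimes count bit operations on a random access machine. Implied constants may depend on any parameter described as fixed, and $\tilde O$ also hides powers of $\log k$. Roots of unity and $\pi$ can be computed to $L$ bits in time polynomial in $L$ and the length of their description.

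We identify a trigonometric polynomial with a Laurent polynomial $A(z)=\sum_\omega a_\omega z^\omega$ on the unit circle. It is stored as a list of pairs $(\omega,a_\omega)$, and $\|A\|_1=\sum|a_\omega|$. For positive integers $t,\rho$ and $N\ge4$, let $\mathcal S(t,N,\rho)$ be the set of such polynomials with

- at most $t$ terms,
- frequencies in $[-N,N]$, and
- integer coefficients of magnitude at most $t^\rho$.

The next two theorems are quoted for comparison. Our proofs do not use them.

**Theorem 1 (Bringmann, Fischer, Nakos [5]).** *The product of two polynomials of degree at most $N$ with nonnegative integer coefficients can be computed deterministically in time $t\log^{O(1)}(NB)$, where the product has $t$ terms and largest coefficient $B$.*

**Theorem 2 (Bringmann et al. [6]).** *Suppose that, for some $\delta>0$, every $k$-term polynomial of degree $N$ with unimodular coefficients can be evaluated to within $\epsilon$ at $k$ given points of the unit circle in time $k^{2-\delta}\log^{O(1)}(N/\epsilon)$. Then the Orthogonal Vectors Hypothesis is false.*

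**Table 1** Multiplication with polynomially bounded integer coefficients. Factors polylogarithmic in $N$ are omitted.

| Method | Signs | Guarantee | Runtime |
|---|---|---|---|
| Direct expansion | any | deterministic | $t^2$ |
| Theorem 1 | nonnegative | deterministic | $t$ |
| [19,13,16,18] | any | Monte Carlo | $t$ |
| Guess, then check directly at fixed points | any | Las Vegas, given good points | $t^2$ |
| Theorem 6 | any | Las Vegas, given good points | $t^{2-\delta}2^{O((\log\log N)^2)}$ |

## 3 Evaluating Unstructured Fourier Sums

After a suitable modulation, a low degree polynomial in the binary digits of the frequency approximates almost every term of a Fourier sum. Sums of low degree polynomials are cheap to compute. The remaining terms are few enough to be found and corrected one at a time.

### 3.1 Preliminaries: Interpolation on a Lattice Ball

**Lemma 1** *Let $H,D$ be positive integers and $\mathcal B=\{x\in\mathbb Z^H:\|x\|_1\le D\}$. Every $f:\mathcal B\to\mathbb C$ agrees on $\mathcal B$ with a polynomial $U$ of total degree at most $2D$.*

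*Suppose also that $H$ is fixed and that $f$ takes values of magnitude at most $2$ in $2^{-L}\mathbb Z[\mathrm i]$. Then $U(x)\in2^{-L}\mathbb Z[\mathrm i]$ for all $x\in\mathbb Z^H$, and $U(x)$ can be computed exactly in time polynomial in $D$, $L$ and the bit length of $x$.*

*Proof:*

For integers $a\ge0$ put $p_a(y)=\binom{y+a}{2a}$ and $p_{-a}(y)=p_a(-y)$. Each $p_a$ is integer valued and has degree $2|a|$. It satisfies $p_a(a)=1$, and it vanishes at every other integer $y$ with $|y|\le|a|$.

For $\alpha\in\mathcal B$ let $p_\alpha(x)=\prod_hp_{\alpha_h}(x_h)$. If $x\in\mathbb Z^H$ and $p_\alpha(x)\ne0$, then either $x=\alpha$ or $\|x\|_1>\|\alpha\|_1$. Hence $U=\sum_\alpha u_\alpha p_\alpha$ interpolates $f$ when

$$u_\alpha=f(\alpha)-\sum_{\|\beta\|_1<\|\alpha\|_1}u_\beta\,p_\beta(\alpha).$$

This recursion has depth at most $D$, at most $(2D+1)^H$ unknowns, and integer multipliers. The remaining claims follow. □

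### 3.2 Subquadratic Evaluation

**Theorem 3** *Fix an integer $c\ge1$. There are $\delta>0$ and a deterministic algorithm with the following property. Its input consists of vectors $b_1,\dots,b_k\in\{0,1\}^n$ with $n\le c\log k$, vectors $\theta_1,\dots,\theta_k\in[0,1)^n$ whose entries are fractions with denominators at most $k^c$, and Gaussian integers $a_1,\dots,a_k$ of magnitude at most $k^c$. In time $O(k^{2-\delta})$ it computes each of the sums*

$$\sum_{j=1}^ka_j\,e(\langle b_j,\theta_i\rangle),\qquad 1\le i\le k,$$

*to within $k^{-c}\|a\|_1$.*

*Proof:*

We may assume that $k$ is large. Set $G=5c$, and choose a rational constant $\gamma\in(0,1/4]$ with $(eG/(4\gamma))^{4\gamma}\le2$. Put

$$H=\Big\lceil\frac{5c}{\gamma}+\log\frac{18G}{\gamma}\Big\rceil,\qquad \delta=\frac{\gamma^2}{8G^2H^2},$$

$$w=\Big\lfloor\frac{\log k}4\Big\rfloor,\qquad D=\lceil\gamma w\rceil,\qquad\eta=\frac{k^{-c}}5 .$$

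Pad all vectors with zeros so that $n=Gw$, and split the coordinates into $G$ blocks of length $w$.

*Step 1: Factoring the terms.* Let $\xi\in\{0,2^{-H},\dots,1-2^{-H}\}^n$ be a shift, to be chosen in Step 2. Let $\sigma_{ilh}$ be $+1$ or $-1$ according as the $h$th binary digit of the fractional part of $\theta_{il}+\xi_l$ is $1$ or $0$. With $\kappa=(1-2^{-H})/2$ we have

$$\theta_{il}+\xi_l\equiv\kappa+\sum_{h=1}^H2^{-h-1}\sigma_{ilh}+\psi_{il}\pmod 1,\qquad0\le\psi_{il}<2^{-H}.$$

Define linear forms $x_{ih}(b)=\sum_lb_l\sigma_{ilh}$, and let $x_i(b)=(x_{ih}(b))_{h\le H}$. For $b\in\{0,1\}^n$,

$$e(\langle b,\theta_i\rangle)=e(\langle b,\kappa\mathbf 1-\xi\rangle)\cdot e\Big(\sum_h2^{-h-1}x_{ih}(b)\Big)\cdot e(\langle b,\psi_i\rangle).\tag{1}$$

Call a pair $(i,j)$ *exceptional* if some block $\Lambda$ and some $h\le H$ satisfy

$$\Big|\sum_{l\in\Lambda}b_{jl}\sigma_{ilh}\Big|>\frac D{GH}.\tag{2}$$

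Every other pair has $\|x_i(b_j)\|_1\le D$.

*Step 2: Finding the exceptional pairs.* Let $X(\xi)$ count the quadruples $(i,j,\Lambda,h)$ that satisfy (2). Suppose that $\xi$ is uniformly random. For fixed $i$ and $h$, the $\sigma_{ilh}$ are then independent uniform signs. Hoeffding's inequality gives

$$\mathbb E\,X\le2GHk^2\exp\Big(-\frac{\gamma^2w}{2G^2H^2}\Big)=O(k^{2-1.4\delta}).$$

For each block $\Lambda$, sort the indices $j$ into at most $2^w\le k^{1/4}$ classes according to the restriction of $b_j$ to $\Lambda$. Condition (2) depends on $j$ only through its class. If some coordinates of $\xi$ have been fixed, the conditional probability of (2) is a sum of binomial probabilities. Thus each conditional expectation of $X$ can be computed exactly in time $\tilde O(k^{5/4})$.

Fix the coordinates of $\xi$ in turn, each time taking the best of the $2^H$ values. This yields a shift with $X(\xi)\le\mathbb EX$. Now test (2) for every $i,\Lambda,h$ and every class, list the members of the classes that satisfy it, and remove duplicates. This produces all exceptional pairs in time $\tilde O(k^{5/4}+k^{2-1.4\delta})$.

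*Step 3: Approximating the other terms.* We treat the three factors of (1) in order. Every rounding is to a multiple of $2^{-L}$, for a suitable $L=O(\log k)$.

Let $\lambda_j$ be within $\eta$ of $e(\langle b_j,\kappa\mathbf 1-\xi\rangle)$.

By Lemma 1 there is a polynomial $U$ of degree at most $2D$ which is within $\eta$ of $e(\sum_h2^{-h-1}x_h)$ at all integer points with $\|x\|_1\le D$.

Round $2\pi\psi_{il}$ down to $\varphi_{il}\ge0$, with error at most $\eta/n$, and let $V(y)=\sum_{\nu\le D}(\mathrm iy)^\nu/\nu!$. For $y=\langle b,\varphi_i\rangle$ we have $0\le y\le2\pi Gw2^{-H}$. Hence

$$|V(y)-e^{\mathrm iy}|\le\Big(\frac{ey}{D+1}\Big)^{D+1}\le\Big(\frac{18G}{\gamma2^{H}}\Big)^{D+1}\le2^{-5cw}\le\eta .$$

So $V(y)$ is within $2\eta$ of the third factor.

Put $P_i(b)=U(x_i(b))\,V(\langle b,\varphi_i\rangle)$, which has degree at most $3D$ in $b$. For every pair that is not exceptional,

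$$|\lambda_jP_i(b_j)-e(\langle b_j,\theta_i\rangle)|\le(1+\eta)^2(1+2\eta)-1\le k^{-c}.\tag{3}$$

*Step 4: Summing.* On $\{0,1\}^n$, Möbius inversion gives

$$P_i(b)=\sum_{|S|\le3D}p_{iS}\prod_{l\in S}b_l,\qquad p_{iS}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P_i(\mathbf 1_{S'}).$$

Since $3D\le4\gamma w$, the number of sets $S$ is at most $(eG/(4\gamma))^{4\gamma w}\le2^w\le k^{1/4}$. All the $p_{iS}$, and all the moments $\mu_S=\sum_ja_j\lambda_j\prod_{l\in S}b_{jl}$, can therefore be computed in time $\tilde O(k^{3/2})$. So can the $k$ numbers

$$\sum_Sp_{iS}\,\mu_S=\sum_ja_j\lambda_jP_i(b_j).$$

For each exceptional pair $(i,j)$, subtract $a_j\lambda_jP_i(b_j)$ from the $i$th number. Then add $a_j$ times an $\eta$-approximation of $e(\langle b_j,\theta_i\rangle)$. By (3), the results have the required accuracy.

All arithmetic after the roundings is exact, so the subtracted terms cancel exactly. The numbers involved have $\log^{O(1)}k$ bits, and they have a common denominator equal to $D!$ times a power of two. The total time is $\tilde O(k^{3/2}+k^{2-1.4\delta})=O(k^{2-\delta})$. □

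**Corollary 1** *Fix an integer $c\ge1$. There is $\delta>0$ such that the following holds. Let $d\le k^c$, and let $A$ be given by at most $k$ terms with frequencies in $[0,d)$, not necessarily distinct, and Gaussian integer coefficients of magnitude at most $k^c$. For any $m\ge k$ residues $u$ modulo $d$, the values $A(e(u/d))$ can be computed deterministically to within $k^{-c}$ in total time $O(mk^{1-\delta})$.*

*Proof:*

Let $b_j$ be the binary expansion of the $j$th frequency. Associate with $u$ the vector whose entries are $2^lu/d\bmod1$. Apply Theorem 3, with $2c+1$ in place of $c$, to the residues in batches of $k$. □

After the coefficients are rounded, these values form the matrix–vector product considered in the conclusion of [21]. The rows may be arbitrary, but the bandwidth must be polynomial in $k$.

### 3.3 Kloosterman Sums

**Theorem 4** *Fix positive integers $v$ and $\rho$. There are $\delta>0$ and a deterministic algorithm with the following property. Its input consists of a finite field $\mathbb F_q$ of characteristic $p$, presented by an irreducible polynomial, a generator $g$ of $\mathbb F_q^\times$, a character $\chi$ specified by $\chi(g)=e(h/(q-1))$, elements $c_1,\dots,c_v\in\mathbb F_q$, and exponents $d_1,\dots,d_v$ modulo $q-1$. In time $O(q^{1-\delta})$ it computes*

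$$\sum_{x\in\mathbb F_q^\times}\chi(x)\,e\Big(\frac1p\operatorname{Tr}\sum_{l=1}^vc_lx^{d_l}\Big)$$

*to within $q^{-\rho}$. In particular, $K(a,b;p)$ can be computed from $a,b,p$ alone, to within $p^{-\rho}$, in time $O(p^{1-\delta})$.*

*Proof:*

We may assume that $q$ is large. Let $k=\lceil\sqrt{q-1}\,\rceil$, so that $q\le k^3$. Write $x=g^{ik+j}$ with $0\le j<k$ and $0\le i<\lfloor(q-1)/k\rfloor$. This omits fewer than $k$ elements, whose terms we sum directly.

Let $\beta_1,\dots,\beta_r$ be the given basis of $\mathbb F_q$ over $\mathbb F_p$. Write the coordinates of $c_lg^{d_lj}$ in binary:

$$c_lg^{d_lj}=\sum_{s=1}^r\ \sum_{0\le\nu<\lceil\log p\rceil}b_{j,(l,s,\nu)}\,2^\nu\beta_s,\qquad b_{j,(l,s,\nu)}\in\{0,1\}.$$

Put $\theta_{i,(l,s,\nu)}=\operatorname{Tr}(2^\nu\beta_sg^{d_lik})/p\in[0,1)$. These vectors have dimension $vr\lceil\log p\rceil\le6v\log k$, and they can all be computed in time $\tilde O(k)$. Since the trace is linear, the remaining terms add up to

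$$\sum_i\chi(g)^{ik}\sum_j\chi(g)^j\,e(\langle b_j,\theta_i\rangle).$$

Let $B=3\rho+4$, and let $a_j$ be a Gaussian integer within $1$ of $k^B\chi(g)^j$. Apply Theorem 3 with $c=\max(6v,B+1)$, and divide the results by $k^B$. This gives every inner sum to within $2k^{1-B}$. Compute the outer factors and the omitted terms to within $k^{-B}$. The total error is $O(k^{2-B})$, which is less than $q^{-\rho}$. The time is $O(q^{1-\delta})$, where $\delta$ is half the constant from Theorem 3.

For the last claim we need a primitive root modulo $p$. Factor $p-1$ by trial division and test $2,3,\dots$ in turn. By Vinogradov's classical bound, the least primitive root is at most $p^{1/2+o(1)}$, so this takes time $p^{1/2+o(1)}$. □

## 4 Products Without Error

Throughout this section we fix a positive integer $\rho$ and a polynomial $\Phi\in\mathbb Z[X_1,\dots,X_v]$ of total degree $\Delta\ge1$. Computing a product corresponds to $\Phi=X_1X_2$, and verifying one corresponds to $\Phi=X_1X_2-X_3$. Put

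$$E=(\rho+1)\Delta+1,\qquad C=12E+13 .$$

Let $t_0$ denote a sufficiently large constant depending on $\Phi$ and $\rho$. Suppose that $t\ge t_0$ and $A_1,\dots,A_v\in\mathcal S(t,N,\rho)$. Then $F=\Phi(A_1,\dots,A_v)$ has frequencies in $[-\Delta N,\Delta N]$ and satisfies

$$\|F\|_1\le t^E.\tag{4}$$

Its coefficients are integers, so it has at most $t^E$ terms.

### 4.1 Preliminaries: Isolating a Frequency with Few Moduli

A modulus $M$ *isolates* an element of a set $S\subset\mathbb Z$ if no other element of $S$ is congruent to it modulo $M$. The usual deterministic aliasing argument [17] uses at least $|S|$ moduli, which we cannot afford. The next lemma uses far fewer and allows them to be polynomially larger. It is an entropy version, for residues, of the argument in [23].

**Lemma 2** *Let $s,n\ge2$ be integers, and put $\ell=\lceil2\log(2n)\rceil$ and $r=\lceil2(\log s)/\ell\rceil$. In time $2^{O(\ell^2)}\log^{O(1)}s$ one can compute a family $\mathcal M$ of at most $r2^{\ell^2}$ squarefree integers, with their factorizations, such that:*

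1. *every $M\in\mathcal M$ has at most $3r$ prime factors, and $M\le2^{6\ell}s^{12}$;*
2. *every nonempty $S\subset\mathbb Z$ with $|S|\le s$ and diameter at most $2^n$ has an element isolated by some $M\in\mathcal M$.*

*Proof:*

We begin with a weak design [20]. We need sets $I_1,\dots,I_r\subset[\ell]\times[\ell]$, each of size $\ell$, such that

$$\sum_{i<j}2^{|I_i\cap I_j|}\le3(j-1)\qquad\text{for all }j.\tag{5}$$

Each $I_j$ will be the graph of a function from $[\ell]$ to $[\ell]$. For a random function, $\mathbb E\,2^{|I_i\cap I_j|}=(1+1/\ell)^\ell<3$. So $I_j$ can be found by trying all $\ell^\ell$ functions.

Index the first $2^\ell$ primes by $\{0,1\}^\ell$, and call this set of primes $\mathcal P$. Each of them is at most $2^{2\ell}$. For $y\in\{0,1\}^{[\ell]\times[\ell]}$, let $p_j(y)$ be the prime indexed by the restriction of $y$ to $I_j$.

Choose an index $j$ and an assignment $y'$ of the bits outside $I_j$. Let $M(j,y')$ be the least common multiple of all $p_i(y)$ with $i<j$ and $y$ extending $y'$. By (5), it has at most $3(j-1)$ prime factors. Define

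$$\mathcal M=\{\operatorname{lcm}(M(j,y'),p):\ j\le r,\ y'\text{ as above},\ p\in\mathcal P\}.$$

This family has at most $r2^{\ell^2}$ members, and each is at most $2^{6\ell r}\le2^{6\ell}s^{12}$. This proves the first property.

For the second, let $X$ be uniform on $S$, and write $\mathsf H$ for Shannon entropy. For every $y$, the chain rule gives

$$\sum_{j=1}^r\mathsf H\big(X\bmod p_j(y)\ \big|\ X\bmod p_i(y),\ i<j\big)\le\log s\le\frac{r\ell}2 .$$

Hence there are $j$ and $y'$ for which the $j$th term has average at most $\ell/2$ over the extensions $y$ of $y'$. As $y$ runs over these extensions, $p_j(y)$ runs once through $\mathcal P$. Also, $X$ modulo $M_0=M(j,y')$ determines every residue on which that term is conditioned. Further conditioning cannot increase entropy, so

$$\mathbb E_{p\in\mathcal P}\,\mathsf H(X\bmod p\mid X\bmod M_0)\le\ell/2 .$$

Consequently, some residue class modulo $M_0$ meets $S$ in a nonempty set $S'$ such that a uniform element $X'$ of $S'$ satisfies $\mathbb E_p\mathsf H(X'\bmod p)\le\ell/2$.

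Let $X''$ be an independent copy of $X'$. The collision probability of any random variable $Y$ is at least $2^{-\mathsf H(Y)}$. A nonzero difference of elements of $S$ has at most $n$ prime factors. By Jensen's inequality and the bound $2n\le2^{\ell/2}$,

$$2^{-\ell/2}\le\mathbb E_p\Pr[X'\equiv X''\bmod p]\le\frac1{|S'|}+\frac n{2^\ell}\le\frac1{|S'|}+\frac{2^{-\ell/2}}2 .$$

Thus $|S'|\le2^{\ell/2+1}$. Fix $\omega\in S'$. At most $(|S'|-1)n<2^\ell$ primes divide a difference between $\omega$ and another element of $S'$. So some $p\in\mathcal P$ divides none of these differences, and $\operatorname{lcm}(M_0,p)$ isolates $\omega$ in $S$. □

### 4.2 Preliminaries: Reliable Test Points

The following property plays the role that the restricted isometry property plays in [21]. It does not involve $N$.

**Definition 1** Let $m=\lceil t\log^4t\rceil$. A list $\tau_1,\dots,\tau_m\in\{1,\dots,t^C\}$ is *reliable for $(\Phi,\rho,t)$* if the following holds for all $d\le t^C$, all $N$, and all $A_1,\dots,A_v\in\mathcal S(t,N,\rho)$. Whenever $F=\Phi(A_1,\dots,A_v)$ satisfies $F(e(1/d))\ne0$, there is an $i$ with $|F(e(\tau_i/d))|\ge1/2$.

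**Lemma 3** *For $t\ge t_0$, a list of $m$ independent uniform elements of $\{1,\dots,t^C\}$ is reliable with probability at least $1-2^{-t}$.*

*Proof:*

Fix $d$ and $A_1,\dots,A_v$ with $F(e(1/d))\ne0$. This value is a nonzero algebraic integer, so its norm is a nonzero integer. Hence

$$\prod_{u\in(\mathbb Z/d\mathbb Z)^\times}|F(e(u/d))|\ge1 .$$

By (4), each factor is at most $t^E$. If a fraction $\alpha$ of the factors are at least $1/2$, taking logarithms gives $0\le\alpha E\log t-(1-\alpha)$. So $\alpha\ge1/(1+E\log t)$.

Suppose that $d$ has $\nu\le\log d$ distinct prime factors. The fraction of residues that are units is then at least $\prod_{i=1}^\nu\frac i{i+1}\ge1/(1+\log d)$. Each residue occurs as $\tau_i\bmod d$ with probability at least $1/(2d)$. Therefore

$$\Pr\big[|F(e(\tau_i/d))|\ge1/2\big]\ge\frac1{2(1+C\log t)^2},$$

and all $m$ points fail with probability $\exp(-\Omega(t\log^2t))$.

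This event depends on the frequencies only through their residues modulo $d$. The number of cases to consider is thus at most

$$t^C\big(t^C(2t^\rho+1)\big)^{vt}=2^{O(t\log t)}.$$

A union bound completes the proof. □

### 4.3 Subquadratic Verification and Multiplication

---

**Algorithm 1** CHECK

**Input:** $A_1,\dots,A_v\in\mathcal S(t,N,\rho)$, and a list $\tau_1,\dots,\tau_m$
**Output:** whether $\Phi(A_1,\dots,A_v)=0$

1. Set $n=\max(\lceil\log(2\Delta N)\rceil,\lceil\log t\rceil)$. If $n>t$, decide by direct expansion and stop.
2. Compute the family $\mathcal M$ of Lemma 2 for $s=t^E$ and $n$.
3. For every divisor $d$ of every $M\in\mathcal M$:
   - Reduce all frequencies and all $\tau_i$ modulo $d$.
   - Use Corollary 1 to compute every $A_l(e(\tau_i/d))$ to within $t^{-C}$.
   - For each $i$, substitute these values into $\Phi$. If a result has magnitude above $1/4$, output NONZERO and stop.
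4. Output ZERO.

---

**Theorem 5** *Fix $\Phi$ and $\rho$. There is $\delta>0$ such that the following holds for all $t\ge t_0$. Given a list that is reliable for $(\Phi,\rho,t)$, Algorithm 1 correctly decides whether $\Phi(A_1,\dots,A_v)=0$, for every $N\ge4$ and all $A_1,\dots,A_v\in\mathcal S(t,N,\rho)$. It is deterministic and runs in time*

$$t^{2-\delta}\cdot2^{O((\log\log N)^2)}.$$

*Proof:*

If $n>t$, then $t=O(\log N)$, and direct expansion takes time $\log^{O(1)}N$. Assume from now on that $n\le t$. In Lemma 2 we then have $2^\ell\le8t^2$, so every $M\in\mathcal M$ satisfies

$$M\le2^{18}t^{12+12E}\le t^C.$$

Thus Corollary 1 applies with $k=t$ and $c=C$.

We first verify correctness. Let $F=\Phi(A_1,\dots,A_v)$. On the unit circle $|A_l|\le t^{\rho+1}$. Each computed value of $F$ therefore has error $O(t^{(\rho+1)(\Delta-1)-C})$, which is at most $1/8$. If $F=0$, the algorithm outputs ZERO.

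Suppose that $F\ne0$. By (4) and Lemma 2, some $M\in\mathcal M$ isolates a frequency of $F$. So $F$ is nonzero modulo $z^M-1$, and it is nonzero at some $M$th root of unity. Let $d\mid M$ be the order of this root. Since $F$ has integer coefficients, conjugation gives $F(e(1/d))\ne0$. By reliability, $|F(e(\tau_i/d))|\ge1/2$ for some $i$. The corresponding computed value has magnitude at least $3/8$, and the algorithm outputs NONZERO.

We now bound the runtime. Since $\ell\ge2\log\log t$, every $M\in\mathcal M$ has at most

$$2^{3r}\le8t^{6E/\ell}=t^{o(1)}$$

divisors. Since $\ell=O(\log\log N+\log\log t)$, both $|\mathcal M|$ and the time to construct $\mathcal M$ are at most $t^{o(1)}2^{O((\log\log N)^2)}$. Each divisor costs

$$O(mt^{1-\delta'})+m\,n^{O(1)},$$

where $\delta'$ is the constant from Corollary 1. The theorem follows with $\delta=\delta'/2$. □

To compute $F$ we also need a candidate to check. We include a short guessing procedure for completeness. It combines random aliasing with the standard use of a derivative to read off frequencies (see, e.g., [15,13]).

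**Lemma 4** *Let $T\ge t_0$ and $A_1,\dots,A_v\in\mathcal S(T,N,\rho)$. There is a randomized procedure which always runs in time $T\log^{O(1)}(NT)$ and outputs a list of terms. If $F=\Phi(A_1,\dots,A_v)$ has at most $T$ terms, the output equals $F$ with probability at least $7/8$.*

*Proof:*

Let $n=\lceil\log(2\Delta N)\rceil$, and perform $J=n+4$ independent rounds. In each round choose $p$ uniformly from the first $16Tn$ primes. Compute

$$F(z)\qquad\text{and}\qquad zF'(z)=\sum_l(\partial_l\Phi)(A_1,\dots,A_v)\cdot zA_l'(z)$$

modulo $z^p-1$. This takes $O(1)$ exact cyclic convolutions of length $p$, each done by fast integer multiplication.

For each residue $u$, let $a$ and $a'$ be the coefficients of $z^u$ in the two results. Record the pair $(a'/a,a)$ if $a\ne0$ and $a'/a$ is an integer in $[-\Delta N,\Delta N]$ that is congruent to $u$. Output the pairs recorded in more than half of the rounds.

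Suppose that $F$ has at most $T$ terms. Call a round *clean* for an integer $\omega\in[-\Delta N,\Delta N]$ if no frequency of $F$ other than $\omega$ is congruent to $\omega$ modulo $p$. A clean round records a pair with frequency $\omega$ exactly when $\omega$ occurs in $F$, and the recorded coefficient is then correct.

At most $Tn$ primes make a round unclean for $\omega$. The probability that at least half of the rounds are unclean for $\omega$ is therefore at most $2^J16^{-J/2}=2^{-J}$. There are at most $2^{n+1}$ choices of $\omega$, so the output is wrong with probability at most $1/8$. □

Let $\Psi=\Phi(X_1,\dots,X_v)-X_{v+1}$.

---

**Algorithm 2** LAS VEGAS EXPANSION

**Input:** $A_1,\dots,A_v\in\mathcal S(k,N,\rho)$, and access to a list $\tau^{(T)}$ for each power of two $T\in[k,k^E]$
**Output:** $F=\Phi(A_1,\dots,A_v)$

1. For each power of two $T\in[k,k^E]$, in increasing order:
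   - Obtain a candidate $R$ from Lemma 4 with parameter $T$.
   - If $R\in\mathcal S(T,\Delta N,E)$, run Algorithm 1 for $\Psi$ on $(A_1,\dots,A_v,R)$, with parameters $(T,\Delta N,E)$ and the list $\tau^{(T)}$.
   - If it answers ZERO, output $R$ and stop.
2. Expand $F$ directly and output it.

---

**Theorem 6** *Fix $\Phi$ and $\rho$. There are $\delta>0$ and $k_0$ such that the following holds for all $k\ge k_0$. Suppose that each $\tau^{(T)}$ is reliable for $(\Psi,E,T)$. Then for all $N\ge4$ and all $A_1,\dots,A_v\in\mathcal S(k,N,\rho)$, every run of Algorithm 2 outputs $F=\Phi(A_1,\dots,A_v)$. The expected runtime is*

$$t^{2-\delta}\cdot2^{O((\log\log N)^2)},$$

*where $t$ is the larger of $k$ and the number of terms of $F$. Uniformly random lists are reliable for all powers of two $T\ge k$ simultaneously with probability at least $1-2^{1-k}$.*

*Proof:*

By Theorem 5, a candidate is accepted only if it equals $F$. Direct expansion is also correct. So the algorithm never errs.

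The stage with parameter $T$ costs at most $T^{2-\delta}Q$, where $Q=2^{O((\log\log N)^2)}$ and $\delta<1$. Direct expansion costs $k^E\log^{O(1)}(Nk)$. It obeys the same bound if we regard it as one more stage, whose parameter is the first power of two above $k^E$.

By (4), we have $F\in\mathcal S(T,\Delta N,E)$ whenever $T\ge t$. Each such stage therefore ends the run with probability at least $7/8$, and the first of them has $T<2t$. The costs of the earlier stages form a geometric series. The expected runtime is thus at most

$$O(t^{2-\delta}Q)+\sum_{j\ge0}8^{-j}\,(2^{j+1}t)^{2-\delta}Q=O(t^{2-\delta}Q).$$

The last assertion follows from Lemma 3 and $\sum_{T\ge k}2^{-T}=2^{1-k}$. □

The runtime is $t^{2-\delta+o(1)}$ whenever $\log\log N=o(\sqrt{\log t})$. This range includes every degree that is quasi-polynomial in $t$. The parameter $t$ counts only the inputs and the final answer, so the intermediate products in $\Phi$ may be much denser.

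Reliable lists can be reused indefinitely, even on inputs chosen with knowledge of them. Hence no failure probability accumulates over repeated calls, as long as each call meets the coefficient bound.

## 5 Conclusion

We have shown that sparse products with cancellation can be verified and computed without error in truly subquadratic time. This holds for polynomially bounded integer coefficients and quasi-polynomial degree, given reliable test points. We have also shown, with no such auxiliary data, that a Kloosterman sum can be computed to inverse polynomial precision with a power saving over direct summation.

These results have clear limits.

- The exponents $\delta$ are far too small to be of practical use, and they decrease as the coefficient size or the required precision grows.
- Theorems 5 and 6 are existence results in the same sense as the Las Vegas theorem of [21]. Almost every list is reliable, but we have no efficient way to construct or certify one.
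- We have not settled the other question raised in [21], which asks for an error-free sparse Fourier approximation algorithm running in time $k\log^{O(1)}N$ when the function is available only through samples.

An explicit reliable list would remove the assumption on test points. A nearly linear error-free method for signed products also remains open.
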